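# A Short Proof of the Cause-Effect Asymmetry of Conditional Density Variance

Claude

*Autonomous unpublished manuscript*

***Abstract*—Ren, Yin, Sun and Li orient a cause-effect pair by the expected variance of its conditional density values. Their main theorem says that the ratio of the anticausal score to the causal score is at least one in the limit of vanishing noise. We give a short, self-contained proof. One substitution turns the noise level into a shear of the plane, and Fatou's lemma then gives the inequality for the lower limit under the stated assumptions alone. Under the additional regularity used in the original proof, the same argument shows that the limit exists and recovers its value. An example shows that the stated assumptions alone do not guarantee that it exists.**

## I. Introduction

Bivariate causal discovery asks which of two observed variables causes the other. Score-based methods answer by comparing a statistic of the joint distribution in the two directions. Blöbaum et al. [2] compare regression errors, and justify this for nearly deterministic relations. Ren et al. [3] adapt that analysis to the expected variance of conditional density values (EVCD).

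In this paper, we reprove the main result [3, Theorem 1]. The only earlier proof known to us is the original one. Following [2], it expands the inverse mechanism to second order and carries the remainder through nested integrals. Our proof needs no expansion, because in suitable coordinates the rescaled score has an exact formula that still makes sense at zero noise.

Our contributions are the following.

- We prove the asymmetry by a change of variables and Fatou's lemma. The joint density may be discontinuous or unbounded, and the slope of the mechanism may vanish.
- We recover the limit formula [3, Lemma 1] under the regularity on which its original proof relies.
- We show that, without further regularity, the limit in [3, Theorem 1] has to be read as a lower limit.

## II. Preliminaries

This section recalls the score and two classical facts.

### A. Variance of Conditional Density Values

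*Definition 1 ([3]):* For a pair $(X,Y)$ with a joint density, $\mathrm{Vcd}[Y|x]$ is the variance of the random variable $p(Y|x)$ when $Y\sim p(\cdot|x)$. The score of the direction $X\to Y$ is
$$\mathbb E\big[\mathrm{Vcd}[Y|X]\big]=\int \mathrm{Vcd}[Y|x]\,p_X(x)\,dx .$$

If $Z'$ is an independent copy of $Z$, then $\mathrm{Var}\,Z=\frac12\mathbb E(Z-Z')^2$, where both sides may be infinite. For nonnegative functions $u,h$ on $\mathbb R$ with $h$ integrable, put
$$S(u,h)=\frac{\iint \big(u(s)-u(t)\big)^2h(s)h(t)\,ds\,dt}{2\big(\int h\big)^3}, \tag{1}$$
with $S(u,h)=0$ when $\int h=0$. The variance identity then reads
$$\mathrm{Vcd}[Y|x]\,p_X(x)=S(u,u),\qquad u=p_{X,Y}(x,\cdot). \tag{2}$$

### B. Continuity of Shears

For $g\in L^1(\mathbb R^2)$, write $g_\alpha(e,n)=g(e-\alpha n,n)$. Then
$$\|g_\alpha-g\|_1\to0\qquad\text{as }\alpha\to0. \tag{3}$$
Indeed, this is clear for continuous $g$ of compact support, such functions are dense, and shears preserve the norm.

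## III. Main Result

### A. Assumptions

The model of [3] is
$$E=\phi(C)+\alpha N,\qquad \alpha>0,$$
where the noise $N$ may depend on the cause $C$. Let $f$ be the joint density of $(C,N)$ and $p$ the density of $C$. Set
$$w(c)=\mathrm{Vcd}[N|c]\,p(c),\qquad W=\int_0^1w(c)\,dc.$$
We keep the three assumptions of [3].

1) The supports are compact. Thus $f$ vanishes outside $K\times[n_-,n_+]$, where $K\subset[0,1]$ is the support of $C$ and $n_-<0<n_+$.
2) $\phi$ is a twice differentiable increasing bijection of $[0,1]$.
3) $\phi'$ and $w$ are uncorrelated on $[0,1]$. Since $\int_0^1\phi'=1$, this says $\int_0^1\phi'w=W$.

The decreasing case follows on replacing $(\phi,N,E)$ by $(1-\phi,-N,1-E)$.

The rescaled effect is $E_\alpha=(E-\alpha n_-)/\sigma_\alpha$, with $\sigma_\alpha=1+\alpha(n_+-n_-)$. We study
$$R_\alpha=\frac{\mathbb E\big[\mathrm{Vcd}[C|E_\alpha]\big]}{\mathbb E\big[\mathrm{Vcd}[E_\alpha|C]\big]} .$$
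As in [3], forming this ratio presupposes a positive, finite denominator, which is equivalent to $0<W<\infty$.

### B. Theory

The rescaled anticausal score is the integral of
$$G_\alpha(e)=\alpha^2\,\mathrm{Vcd}[C|E=e]\,p_E(e).$$
In addition to 1)–3), the proof in [3] relies on the following regularity.

**(B)** $f$ is bounded, $p>0$ almost everywhere on $K$, and $G_\alpha(e)$ is bounded uniformly in $e$ and small $\alpha$.

The two bounds are invoked after equation (12) of [3], and positivity is implicit in the conditioning on $C=c$ in its equation (17). We need (B) only for the existence and value of the limit.

*Lemma 1:* Under assumptions 1) and 2),
$$\liminf_{\alpha\to0}\int G_\alpha(e)\,de\ \ge\ \int_0^1\phi'(c)^2w(c)\,dc. \tag{4}$$
If (B) also holds, then $\int G_\alpha$ converges to the right-hand side.

*Theorem 1:* Under assumptions 1)–3),
$$\liminf_{\alpha\to0}R_\alpha\ \ge\ L:=\frac1W\int_0^1\phi'(c)^2w(c)\,dc\ \ge\ 1 .$$
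In particular, $\lim_{\alpha\to0}R_\alpha\ge1$ whenever this limit exists. If (B) also holds, the limit exists and equals $L$.

Both statements are proved in full in the Appendix.

### C. General Remarks

The model and the form of assumption 3) originate in [2]. The score, the inequality and the value $L$ are due to [3], and our final step is their Cauchy–Schwarz step written as a completed square. Passing from the posterior of the input to the posterior of the noise is a familiar device in low-noise estimation; see Wu and Verdú [4] and Barletta et al. [1].

The simplification lies in the passage to zero noise. The argument in [3] discards two boundary layers, expands $\phi^{-1}$, differentiates the expansion, moves a limit through three nested integrals, and identifies the limiting law of $N$ given $E$. Here one exact substitution replaces the expansion. Formula (1) removes the inner mean and leaves a nonnegative integrand, so the inequality needs neither a dominating function nor a boundary estimate. We use only the continuity of $\phi'$, with no second derivative and no uniform bound on $(\phi^{-1})'$.

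## IV. Examples

The following examples clarify the role of (B) and are not used in the proof of Theorem 1. Both rest on an immediate consequence of (1): if $u$ varies by at most $\omega$ on $\{h>0\}$ and $\int h>0$, then
$$S(u,h)\le\frac{\omega^2}{2\int h}. \tag{5}$$

### A. Lipschitz Densities

Condition (B) holds whenever $f$ is Lipschitz on $[0,1]\times[n_-,n_+]$ and $p>0$ almost everywhere on $K$.

To see this, fix $e$ and $\alpha\le1$, and let $v(c)=f\big(c,(e-\phi(c))/\alpha\big)$. This function vanishes outside an interval on which it is $M/\alpha$-Lipschitz, with $M>0$ independent of $e$ and $\alpha$. Let $\omega$ be its oscillation on that interval. Integrating from a maximum point toward a minimum point gives $\int v\ge\alpha\omega^2/(2M)$. Hence $G_\alpha(e)=S(v,v/\alpha)\le M$ by (5).

### B. A Model Without a Limit

Assumptions 1)–3) do not imply that $\lim R_\alpha$ exists in $[0,\infty]$, even when $f$ is bounded.

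Take $\phi(c)=c$, so that 2) and 3) are automatic. For $k\ge1$, let
$$a_k=10^{-k},\qquad J_k=[2a_k,\,2a_k+a_k^2],\qquad T_k=\{(c,n):|n|\le1,\ c+a_kn\in J_k\}.$$
On $T_k$ we have $a_k\le c\le4a_k$, so these bands are disjoint subsets of $Q=[0,1]\times[-1,1]$. Set $f=0$ outside $Q$ and on each $T_k\cap\{|n|>a_k^3\}$. Elsewhere set $f=b$ for $n<0$ and $f=2b$ for $n\ge0$, where $b$ normalizes the density.

By (2) and the substitution $c=e-\alpha n$,
$$G_\alpha(e)=S(u,u),\qquad u(n)=f(e-\alpha n,n).$$
At $\alpha=0$, the expression $S(u,u)$ equals $w(e)$.

*1) Bounded values:* Let $\alpha=0$ or $\alpha=2a_j$. Then $|\alpha-a_k|\ge a_k/2$ for every $k$. The line $c=e-\alpha n$ therefore meets the bands in a set of $n$ of measure at most $\sum_k2a_k=2/9$.

If $u$ takes at most one nonzero value, then $S(u,u)=0$. Otherwise the interval $\{n:(e-\alpha n,n)\in Q\}$ contains $0$, and since $\alpha\le1/2$ it also contains $1$ or $-1$. Thus $\int u\ge7b/9$, and (5) gives $S(u,u)\le b$.

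It follows that $\int G_{2a_j}\le2b$ and $w\le b$. Since $w=2b/27$ on $(0.4,1]$, we have $0<W<\infty$.

*2) Unbounded values:* Let $\alpha=a_k$ and $e\in J_k$. Then $u$ equals $b$ on $[-a_k^3,0)$, equals $2b$ on $[0,a_k^3]$, and vanishes elsewhere. Hence $G_{a_k}(e)=2b/(27a_k^3)$, and $\int G_{a_k}\ge2b/(27a_k)$.

By identity (7) of the Appendix, $R_{a_k}\to\infty$ while $R_{2a_k}$ stays bounded. So the lower limit in Theorem 1 cannot be replaced by a limit under 1)–3) alone, and [3, Lemma 1] needs an additional hypothesis such as (B).

## V. Conclusion

The EVCD asymmetry follows from the lower semicontinuity of one nonnegative integral under shears. This proves the inequality of [3] under its stated assumptions, and the limit formula under the regularity used in its original proof.

## Appendix. Proofs of Lemma 1 and Theorem 1

### A. Proof of Lemma 1

*Change of variables.* Let $U$ be the image under $\phi$ of $\{c\in(0,1):\phi'(c)>0\}$. It is an open set. For $e=\phi(c)\in U$, define
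$$F(e,n)=f(c,n),\qquad H(e,n)=f(c,n)/\phi'(c),$$
and set $F=H=0$ for $e\notin U$. Both are integrable, since $\iint F\le\max\phi'$ and $\iint H\le1$. Let $F_\alpha,H_\alpha$ be their shears, as in (3).

Fix $e\in U$, and take $\alpha$ so small that $e-\alpha[n_-,n_+]\subset U$. With $n=(e-\phi(c))/\alpha$ we have $p_{C,E}(c,e)=f(c,n)/\alpha$, so
$$\alpha\,p_{C,E}(c,e)=F_\alpha(e,n),\qquad p_{C,E}(c,e)\,|dc|=H_\alpha(e,n)\,|dn|.$$
Substituting in (1) and (2) gives the exact formula
$$G_\alpha(e)=S\big(F_\alpha(e,\cdot),H_\alpha(e,\cdot)\big). \tag{6}$$
Define $G_0$ on $\mathbb R$ by the right-hand side at $\alpha=0$. It vanishes outside $U$. Since $S(u,u/\lambda)=\lambda S(u,u)$, it equals $\phi'(c)w(c)$ at $e=\phi(c)\in U$. Therefore
$$\int G_0(e)\,de=\int_0^1\phi'(c)^2w(c)\,dc .$$

*Passage to zero noise.* By (3) and Fubini's theorem,
$$F_\alpha\to F,\qquad H_\alpha\to H,\qquad \int H_\alpha(\cdot,n)\,dn\to\int H(\cdot,n)\,dn$$
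in $L^1$. So every sequence $\alpha\to0$ has a subsequence along which all three converge almost everywhere. We work along such a subsequence.

For almost every $e$ with $\int H(e,n)\,dn>0$, the denominator in (6) converges to its positive value at $\alpha=0$. Fatou's lemma applied to the numerator gives
$$\liminf G_\alpha(e)\ge G_0(e).$$
This also holds when $\int H(e,n)\,dn=0$, because then $G_0(e)=0$. Fatou's lemma in $e$ now gives $\liminf\int G_\alpha\ge\int G_0$. The original sequence was arbitrary, so (4) follows.

*Convergence under (B).* Both uses of Fatou's lemma become bounded convergence. The set $U\subset[0,1]$ has measure $\int_0^1\phi'=1$, and $\phi$ maps null sets to null sets. Hence $\int H(e,n)\,dn>0$ for almost every $e\in\phi(K)$. For each such $e$, the functions in (6) are bounded uniformly in small $\alpha$ and vanish outside $[n_-,n_+]$. For $e\notin\phi(K)$, we have $G_\alpha(e)=0=G_0(e)$ once $\alpha$ is small.

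Thus $G_\alpha\to G_0$ almost everywhere along the subsequence. The $G_\alpha$ are uniformly bounded and supported in a fixed bounded interval, so $\int G_\alpha\to\int G_0$. Again the original sequence was arbitrary, so the full limit exists. □

### B. Proof of Theorem 1

Given $C=c$, the variable $E_\alpha$ is an affine function of $N$ with slope $\alpha/\sigma_\alpha$. Hence $p(E_\alpha|c)=(\sigma_\alpha/\alpha)\,p(N|c)$, and the causal score is $\sigma_\alpha^2W/\alpha^2$. Conditioning on $E_\alpha$ is the same as conditioning on $E$, so
$$R_\alpha=\frac{1}{\sigma_\alpha^2W}\int G_\alpha(e)\,de. \tag{7}$$
Since $\sigma_\alpha\to1$, the lemma just proved gives $\liminf R_\alpha\ge L$, and $R_\alpha\to L$ under (B). Finally, assumption 3) gives
$$L=1+\frac1W\int_0^1\big(\phi'(c)-1\big)^2w(c)\,dc\ \ge\ 1. \qquad\square$$
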